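# Termination of the Uncapped Max–Min Blahut–Arimoto Algorithms for the Superposition and Marton Inner Bounds Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dou et al. evaluate capacity bounds for broadcast channels by nesting a Blahut–Arimoto loop inside gradient descent, and they prove a $1/N$ rate for the inner loop under a concavity hypothesis. We show that this analysis cannot be completed to an unconditional, computable iteration bound. We treat their algorithms for the superposition coding and Marton inner bounds in exact arithmetic, without iteration caps, with small step sizes and tolerances, and for any rational rate weight $\theta\in(1/3,1/2)$. First, each algorithm can oscillate forever on a channel with four inputs. Second, from specially chosen initial points, each can simulate any counter machine. The algorithm stops with an almost correct value if the machine halts, and otherwise stays forever below a prescribed fraction of that value. Third, on one fixed channel with positive rational entries, termination from a given positive rational initial point is undecidable, and successful runs have no computable bound on their length.

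**Keywords:** Blahut–Arimoto algorithm; broadcast channel; superposition coding inner bound; Marton's inner bound; max–min problem; undecidability

## 1. Introduction

In 1972, Blahut [1] and Arimoto [2] gave an alternating maximization algorithm for the capacity of a point-to-point channel. If this Blahut–Arimoto (BA) algorithm starts from $q_0$ and $q_*$ is optimal, its error after $N$ steps is at most $D(q_*\|q_0)/N$. The number of steps needed can therefore be fixed in advance.

Yasui and Matsushima [3] extended the method to degraded broadcast channels. For general broadcast channels, the supporting hyperplanes $\theta R_Y+(1-\theta)R_Z$ of the standard bounds are max–min problems. Dou et al. [4] exchange the two optimizations, run a BA loop for a fixed multiplier $\alpha$, update $\alpha$ by a gradient step, and resume from the previous distribution. For fixed $\alpha$ they recover the $1/N$ rate, provided that the objective is concave on a suitable superlevel set (Corollaries 1 and 2 in [4]). For the outer loop they estimate the effect of one step (Propositions 2 and 3 in [4]).

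This leaves open whether some weaker bound holds for both loops together without concavity. Local maxima are an obvious obstacle, so one might ask for a bound only on the runs that eventually succeed. We show that even this is impossible.

Fix a rational $\theta\in(1/3,1/2)$, such as the value $0.4$ used in [4], and fix $\delta\in(0,1/2)$. For each of the two inner-bound algorithms, we construct one channel with the following property. For small step sizes and tolerances, and without iteration caps, no computable function of the initial point bounds the number of rounds that a successful run needs to reach a fraction $\delta$ of the true value. Theorem 1 and Corollary 1 give the precise statements.

The closest positive result known to us is that of Salek and Hayashi [5]. For the nonconcave wiretap objective, which involves no minimization, they prove that the BA iterates converge on every channel with positive entries. On the negative side, Boche et al. [6] show that a capacity-achieving distribution cannot be computed as a function of a channel with computable real entries. Bruno and Vaccaro [7] show that the information bottleneck is NP-hard. In both works the channel varies, whereas ours is fixed and rational.

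Outside information theory, gradient methods are known to fail to converge in nonconvex games [8]. Andrade et al. [9] prove that continuous-time replicator dynamics are Turing complete, and Hirota [10] obtains noncomputable basin probabilities for discrete multiplicative weights. These are the closest precedents for our theorem. They are free to design the payoffs of a game. Here, the inner loop ascends a prescribed information functional, and the minimizer controls a single scalar.

**Table 1.** Guarantees for BA algorithms.

| Problem | Reference | Form | Result |
|---|---|---|---|
| point-to-point | [1,2] | max | error $O(1/N)$ |
| wiretap, positive entries | [5] | max | iterates converge |
| broadcast, fixed $\alpha$ | [3,4] | max | convergence under concavity |
| broadcast, both loops uncapped | this paper | max–min | termination undecidable |

Two further ideas are borrowed. Asarin et al. [11] showed that flows with piecewise constant velocity can compute, and Maass [12] stored data in the time differences between events.

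Logarithms are natural. We write $\bar\theta=1-\theta$ and $\rho=\theta/\bar\theta\in(1/2,1)$, and $\Delta$ denotes the change in one update.

Section 2 recalls the algorithms, Section 3 constructs the channel, and Section 4 analyses the runs. Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2. Mathematical Background

### 2.1. The Algorithms for the Two Inner Bounds

For the superposition coding bound and Marton's bound, the supporting hyperplane has value $F^*=\min_{\alpha\in[0,1]}\max_qF(\alpha,q)$ [4], where $F$ is, respectively,

$$F_{\rm SC}=\theta I(X;Y|U)+\bar\theta\bar\alpha I(U;Y)+\bar\theta\alpha I(U;Z),$$

$$F_{\rm M}=(\bar\theta-\alpha\theta)I(W;Z)+\alpha\theta I(W;Y)+\bar\theta I(V;Z|W)+\theta I(U;Y|W)-\theta I(U;V|W).$$

A *step* replaces $q$ by $q'\propto e^{d}$ and *reports* the value $\bar\theta\ln\sum e^d$. With expectations over $p(y,z|x)$, the exponents are

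$$d_{\rm SC}=\mathbb E\Big[\ln q(x|y,u)+\bar\alpha\ln q(u|y)+\alpha\ln q(u|z)+(1-\rho)\ln\frac{q(y|u)}{p(y|x)}\Big],$$

$$\begin{aligned}d_{\rm M}=\mathbb E\big[&(1-\rho\alpha)\ln q(w|z)+\rho\alpha\ln q(w|y)+\ln q(v|w,z)\\&+\rho\ln q(u|w,y)+(1-\rho)\ln q(u|v,w)+\ln q(x|u,v,w)\big].\end{aligned}$$

The superposition algorithm uses a different step when $\alpha\le1-\rho$. Our runs never enter that range.

Round $k=1,2,\dots$ proceeds as follows.

1. Take steps from the current $q$ until one of them satisfies $G:=\max\ln(q'/q)\le\epsilon':=\epsilon/\bar\theta$.
2. Replace $\alpha$ by $\alpha-\tau_k\,\partial_\alpha F(\alpha,q)$, clipped to $[0,1]$.
3. If $|\Delta\alpha|\le\eta$, stop and output the last reported value.

We call these procedures Algorithms SC and M. They are Algorithms 2 and 3 in [4] with the caps on the two loops removed. A capped run agrees with the uncapped run until a cap is reached.

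We call the parameters *$c$-small* if, for some $\tau>0$ and all $k$,

$$0<\epsilon\le c,\qquad \tau/\sqrt k\le\tau_k\le c,\qquad 0\le\eta\le c\tau_k.$$

This covers small constant step sizes, and also decreasing ones with $\eta=0$.

The next lemma (see Appendix A) lets us treat both algorithms at once. For SC, put $a=\alpha$ and $\nu=\rho$. For M, put $a=1-\rho\alpha$ and $\nu=0$, start from $q(u)q(v)q(w,x)$, and rename $W$ as $U$. Let $i_Y(u,x)=\sum_yp(y|x)\ln\frac{q(y|u)}{q(y)}$, and define $i_Z$ likewise.

**Lemma 1.** *Algorithm M preserves the above factorization. In both algorithms, a step is $q'(u,x)\propto q(u,x)e^{g(u,x)}$, where*

$$g=a\,i_Z+(1-a)\,i_Y+\nu D\big(p_{Y|x}\,\|\,q_{Y|u}\big).\tag{1}$$

*The reported value lies between $\bar\theta J(a,q)$ and $\bar\theta J(a,q')$, where*

$$J=aI(U;Z)+(1-a)I(U;Y)+\nu I(X;Y|U).$$

*As long as $a$ stays above $1-\rho$, the outer update is*

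$$a\leftarrow\min\{1,\ a+\tau_k'(I(U;Y)-I(U;Z))\},\tag{2}$$

*with $\tau_k'=\bar\theta\tau_k$ for SC and $\tau_k'=\rho\theta\tau_k$ for M.*

We always start from $a=1/2$ and use a binary $U$. Splitting a value of $U$ into copies with the same conditional law changes neither $g$ nor any mutual information. Our results therefore also hold for the auxiliary alphabet sizes used in [4].

### 2.2. Counter Systems

A *counter system* with $d$ registers is a map $\Gamma:\{0,1\}^d\to\{-1,0,1\}^d$ such that $\Gamma_j(\beta)\ge0$ whenever $\beta_j=0$. It acts on vectors $r$ of nonnegative integers by

$$r\mapsto r+\Gamma(\beta(r)),\qquad \beta_j(r)=\mathbf 1\{r_j>0\}.$$

It *halts* as soon as $r_1>0$.

Minsky [13] proved that some program of increment and test-and-decrement instructions has an undecidable halting problem, with the initial register contents as input. Add one register per instruction, equal to $1$ when that instruction is current and $0$ otherwise. Let register $1$ belong to the halting instruction. This gives a fixed counter system whose halting problem is undecidable.

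## 3. Construction of the Broadcast Channel

The input is a vector of bits. One bit, the clock, forms a relaxation oscillator with the multiplier. Each reversal of the clock makes the data bits flip one after another, and their flip times store the registers. A halting bit controls almost all of the channel's capacity.

### 3.1. Channels Built from Tests

Let the input be $X=(s,x)\in\{\pm1\}\times\{\pm1\}^{\mathcal I}$, for a finite index set $\mathcal I$. A *test* $(w,L)$ consists of a rational weight $w>0$ and an affine function $L(x)$ with rational coefficients and $|L|<1$ on the cube.

A receiver is a finite list of tests of total weight one. It selects test $e$ with probability $w_e$, and outputs $e$ together with a random sign of mean $sL_e(x)$. Any unassigned weight goes to the test $L=0$. The two receivers are independent given $X$, so all transition probabilities are positive and rational.

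Put $\psi(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)$, so that $\psi'=\operatorname{artanh}$. The *potential* of a list of tests is the convex function $\sum_ew_e\psi(L_e(m))$ on $[-1,1]^{\mathcal I}$. Let $\Psi_Y,\Psi_Z$ be the potentials of the receivers.

Call $q$ *symmetric* if $U$ is uniform on $\{\pm1\}$ and independent of $(Us,x)$, and the bits $x_i$ are independent given $s=U$. Write

$$p=\Pr(s\ne U),\qquad m_i=\mathbb E[x_i\mid s=U]=\tanh\ell_i.$$

The *sign* of bit $i$ is the sign of $\ell_i$, and its *depth* is $|\ell_i|$.

**Lemma 2.** *Suppose that each test of $Y$ depends on at most one bit, so that $\Psi_Y(x)={\rm const}+\sum_ib_ix_i$ at the vertices. Let $Z$ contain an* anchor *test $(w_*,L\equiv c_*)$. Given $w_*$ and the other tests, one can choose $c_*$ so that the following holds for $a\in[1/4,1]$ and small $p$. A step preserves symmetry, divides $p/(1-p)$ by at least $e^2$, and satisfies*

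$$\Delta\ell_i=a\,\partial_i\Psi_Z(m)+(1-a-\nu)\,\partial_i\Psi_Y(m)+\nu b_i+O(p).\tag{3}$$

*Moreover, $I(U;Y)=\Psi_Y(m)+O(p)$, likewise for $Z$, and*

$$0\le G-\sum_iG_i\le2p,\qquad G_i:=\Big|\int_{\ell_i}^{\ell_i+\Delta\ell_i}\big(1-\operatorname{sgn}(\Delta\ell_i)\tanh t\big)\,dt\Big|.\tag{4}$$

The proofs for this section are in Appendix B. The definition of $G_i$ has two immediate consequences.

- **(G1)** We always have $G_i\le2|\Delta\ell_i|$. If $\ell_i$ moves away from zero, then $G_i\le2|\Delta\ell_i|e^{-2|\ell_i|}$.
- **(G2)** If $|\Delta\ell_i|\ge c'>0$ and $\operatorname{sgn}(\Delta\ell_i)m_i\le1-\iota$ with $\iota>0$, then $G_i$ is at least a positive constant depending only on $c'$ and $\iota$.

### 3.2. Programming the Gradients

Although potentials are convex, their gradients at the vertices are almost arbitrary. Let $\Lambda$ be the $\mathbb Q$-span of the logarithms of the positive rationals.

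**Lemma 3.** *For every map $K:\{\pm1\}^{\mathcal I}\to\mathbb Q^{\mathcal I}$, there are a positive $s_0\in\Lambda$ and a finite list of tests whose potential has gradient $(\ln2)K(\sigma)+s_0\sigma$ at every vertex $\sigma$.*

Fix a counter system $\Gamma$. The set $\mathcal I$ consists of the clock $0$, the halting bit $H$, and $2d+4$ *data bits*. The data bits are the counters $C_1,\dots,C_d$, the copies $B_1,\dots,B_d$, and the markers $P_1,\dots,P_4$. Put

$$\gamma=\frac1{d+1},\qquad o_j=1+j\gamma,\qquad \pi_j(\beta)=10+o_j-2\beta_j,\qquad A=\frac{104}\gamma.$$

At a vertex $\sigma$, data bit $i$ is *waiting* if $\sigma_i\ne\sigma_0$. Its velocity is $v_i(\sigma)=\sigma_0\hat v_i$ if it is waiting and $v_i(\sigma)=\sigma_0\lambda$ otherwise. The speed $\hat v_i$ is $1$, with three exceptions.

- **(a)** If $\sigma_0=\sigma_{P_1}=+1$ and $\sigma_{P_2}=-1$, then $\hat v_{B_j}=-A(\pi_j(\beta)-1)$, where $\beta_j=\mathbf 1\{\sigma_{C_j}=+1\}$.
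- **(b)** If $\sigma_0=\sigma_{P_2}=+1$, then $\hat v_{B_j}=A$.
- **(c)** If $\sigma_0=\sigma_{P_4}=-1$ and $\sigma_{P_3}=+1$, then $\hat v_{C_j}=1-2\Gamma_j(\beta)$, where $\beta_j=\mathbf 1\{\sigma_{B_j}=+1\}$.

If $\sigma_H=-1$, let $v_H=2\beta_1-1$ in case (c) and $v_H=0$ otherwise. If $\sigma_H=+1$, let $v_H=\lambda_H$.

**Lemma 4.** *For some $\lambda\ge4$ and $\lambda_H>0$, there is a finite list of tests whose potential $\Psi$ satisfies $\partial_i\Psi(\sigma)=(\ln2)v_i(\sigma)$ for all $\sigma$ and all $i\ne0$.*

### 3.3. The Two Receivers

Given $\delta$, choose rationals $\zeta>0$ small and $\kappa<1$ close to $1$. With $F_-=(1-3\zeta)\psi(\kappa)$ and $F_+=(1+3\zeta)\ln2$, we require

$$F_+<(1+\delta)F_-,\quad 5\zeta\ln2<\delta F_-,\quad \psi(\kappa)\ge\tfrac12\ln2,\quad (1-\rho)(1-2\zeta)>\zeta.\tag{5}$$

**Halting tests.** The *main test* $L=\kappa(1+x_H)/2$ has weight $1-2\zeta$ in $Y$ and $1-3\zeta$ in $Z$. For Algorithm SC, both receivers also get a test $(w_H,c_Hx_H)$ with $w_H\le\zeta/2$ and

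$$(1-\nu)w_Hc_H\psi'(c_H)=\nu(1-2\zeta)\psi(\kappa)/2.$$

Such a test exists by Equation (A2) in Appendix B. For Algorithm M, take $w_H=0$. By Equation (3), these tests contribute to $\Delta\ell_H$ the amount

$$f_H=\big((1-\nu)(1-2\zeta)-a\zeta\big)\frac\kappa2\psi'\Big(\frac{\kappa(1+m_H)}2\Big)+(1-\nu)w_Hc_H\big(\psi'(c_Hm_H)+\psi'(c_H)\big).$$

Thus, $0\le f_H=O(1+m_H)$.

**Clock tests.** With $w=\zeta/4$, give $Y$ the test $(w,\frac12+bx_0)$ and $Z$ the test $(w,\frac12-bx_0)$. They contribute $f(a,m_0)$ to $\Delta\ell_0$ and $\chi(m_0)$ to $\Psi_Y-\Psi_Z$, where

$$f(a,m)=w\Big[-ab\psi'(\tfrac12-bm)+(1-a-\nu)b\psi'(\tfrac12+bm)+\tfrac\nu2\big(\psi(\tfrac12+b)-\psi(\tfrac12-b)\big)\Big],$$

$$\chi(m)=w\big[\psi(\tfrac12+bm)-\psi(\tfrac12-bm)\big].$$

The function $\chi$ is odd and increasing. Uniformly in $a$ and $m$, as $b\to0$,

$$\frac f{wb}\to(1-2a)\psi'(\tfrac12),\qquad \frac{\partial_af}{wb}\to-2\psi'(\tfrac12),\qquad \frac{\partial_mf}{wb^2}\to(1-\nu)\psi''(\tfrac12).$$

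Fix $h\in(0,1/8)$ with $\frac12-2h>1-\rho$, and let $\mathcal A=[\frac12-2h,\frac12+2h]$. For a small rational $b>0$, there is $c_0>0$ such that

$$\begin{gathered}\partial_mf\ge2c_0,\qquad \partial_af\le-2c_0,\qquad |f|\le\tfrac18,\qquad \chi(\tfrac12)\ge2c_0,\\ f\ge2c_0\ \text{ if }a\le\tfrac12-h,\qquad f\le-2c_0\ \text{ if }a\ge\tfrac12+h.\end{gathered}\tag{6}$$

In particular, $c_0\le(\zeta/8)\ln2$.

**Program tests and anchor.** Give $Z$ the tests of Lemma 4, with their weights multiplied by a rational $\omega>0$, and then an anchor. Take $\omega$ and $w_*$ so small that these tests have total weight at most $c_0/2$ and $\omega|\partial_0\Psi|\le c_0/2$.

Each receiver has used total weight less than one, so the channel is well defined. Lemma 2 gives, up to errors $O(p)$,

$$\Delta\ell_0=f(a,m_0)+a\omega\partial_0\Psi,\qquad \Delta\ell_H=f_H+a\omega\partial_H\Psi,\qquad \Delta\ell_i=a\omega\partial_i\Psi\ \text{ (data bits)},\tag{7}$$

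$$\big|I(U;Y)-I(U;Z)-\chi(m_0)-\zeta\psi(\kappa(1+m_H)/2)\big|\le c_0/2.\tag{8}$$

For small $p$ we have $|\Delta\ell_0|\le1/4$.

## 4. Convergence Analysis

Fix $\iota\in(0,1/16]$ such that $|\partial_i\Psi(m)-\partial_i\Psi(\sigma)|\le\frac14\ln2$ whenever $m$ is within $\iota$ of a vertex $\sigma$ in every coordinate.

Choose $c<\min\{h,\theta c_0\}$ so small that, by (G2), a step cannot end a round if some bit satisfies

$$|\Delta\ell_i|\ge\min\{c_0/5,\ (\omega\ln2)/8\}\quad\text{and}\quad\operatorname{sgn}(\Delta\ell_i)m_i\le1-\iota.\tag{9}$$

All parameters below are $c$-small. The proofs for this section are in Appendix C.

### 4.1. Minimization Part

Call a round *proper* if it ends with $|m_0|\ge1/2$ and with $p$ and $1+m_H$ below a sufficiently small constant, depending only on the channel.

**Lemma 5.** *Suppose that round $k$ is proper and has $a\in\mathcal A$. Then the update moves $a$ by at least $c_0\tau_k'$ in the direction $\operatorname{sgn}m_0$, the new value lies in $\mathcal A$, and the algorithm does not stop.*

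The multiplier therefore always works against the current sign of the clock. Because $\partial_mf>0$, the clock cannot settle halfway once it begins to reverse.

**Proposition 1.** *For either algorithm and any rational $\theta\in(1/3,1/2)$, there are $c>0$ and a four-input channel with positive rational entries with the following property. For all $c$-small parameters, some positive rational initial point gives an uncapped run with infinitely many rounds, in which $\alpha$ does not converge.*

### 4.2. Maximization Part

Assign a real *position* $\xi_i$ to each data bit, and let $W_\xi=\xi_{P_4}-\xi_{P_3}$. We say that $\xi$ *encodes* $(r,\beta)$ if the markers are within $\gamma/1000$ of $0,1,10,11$, respectively, and

$$|\xi_{C_j}-o_j+2r_jW_\xi|\le\gamma/4,\qquad |\xi_{B_j}-\pi_j(\beta)|\le\gamma/4.\tag{10}$$

Any two positions then differ by at least $\gamma/2$.

For a large $T$, phase $n\ge0$ has direction $\varsigma=(-1)^n$ and scales $T_n=\lambda^nT$ and $D_n=\sqrt{T_n}$. An *ideal sweep* is the flow $\dot\ell_i=v_i(\operatorname{sgn}\ell)$ with the clock sign held at $\varsigma$. It starts with all data bits waiting, at positive depths $E+\varsigma T_n\xi_i$ for a common offset $E$.

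**Lemma 6.** *Let $\xi$ encode $(r,\beta)$. In the ideal sweep, data bit $i$ flips at time $E+\varsigma T_n\xi_i'$, where $\xi'=\xi$ except that*

$$\xi'_{B_j}=\xi_{P_2}+(\pi_j(\beta(r))-1)(\xi_{P_2}-\xi_{P_1})+(\xi_{B_j}-\xi_{P_1})/A\qquad(n\text{ even}),$$

$$\xi'_{C_j}=\xi_{C_j}-2\Gamma_j(\beta)W_\xi\qquad(n\text{ odd}).$$

*For even $n$, $\xi'$ encodes $(r,\beta(r))$, with copy errors at most $\gamma/5$. For odd $n$ and $\beta=\beta(r)$, it encodes $(r+\Gamma(\beta),\beta)$.*

We now compare the actual run with this flow. From here on, implied constants may depend on the channel, $\epsilon$ and $\tau$, but not on $n$, $r$ or $T$. Terms $o(1)$ tend to zero as $T\to\infty$, uniformly in $n$.

Given constants $c_1\in(0,1]$ and $C_*$, the run is *ready for phase $n$* with positions $\xi$ if the following hold.

1. All completed rounds were proper, and the clock has changed sign $n$ times.
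2. The clock has sign $-\varsigma$ and depth at least $c_1T_n$.
3. The data bits have sign $-\varsigma$ and depths $E+\varsigma T_n\xi_i\ge D_n$, for some $E$.
4. The bit $H$ is negative. Its depth lies in $[\frac{2T_n}{3\lambda},T_n]$ for even $n$, and in $[\frac{T_n}{2\lambda^2},\frac{T_n}2]$ for odd $n$.
5. All depths are at most $C_*^nT^2$, and $p\le e^{-T}$.

**Lemma 7.** *There are $c_1$ and $C_*$ such that the following holds for large $T$. Let the run be ready for phase $n$, with $\xi$ encoding $(r,\beta)$, where $\beta=\beta(r)$ if $n$ is odd. Then all data bits flip within one round, which is later than the corresponding round of the previous phase. Before that round, $m_H=-1+o(1)$. Moreover:*

1. *If $n$ is odd and $\beta_1=1$, the run stops, and its last step starts from $m_H=1-o(1)$.*
2. *Otherwise, $m_H=-1+o(1)$ throughout, and the run becomes ready for phase $n+1$ with positions $\xi'+O(1/T_n)$.*

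The wait for the clock depends on the step sizes and tolerances, but it changes only the common offset $E$. The remaining errors are summable because $T_n$ grows geometrically.

### 4.3. Undecidability

**Theorem 1.** *Fix Algorithm SC or M, a rational $\theta\in(1/3,1/2)$, a number $\delta\in(0,1/2)$, and a counter system with $d$ registers. There are a broadcast channel with $2^{2d+7}$ inputs and positive rational entries, an initial multiplier, and $c>0$ with the following property. For all $c$-small parameters, there is a computable map $r\mapsto q_0$ to positive rational initial points such that the uncapped run from $q_0$ behaves as follows.*

1. *If the system does not halt from $r$, the run never stops, and every reported value is at most $\delta F^*$.*
2. *If the system halts from $r$ after $l$ steps, every value reported in the first $l$ rounds is at most $\delta F^*$. The run later stops with an output in $[(1-\delta)F^*,(1+\delta)F^*]$.*

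**Corollary 1.** *Take the channel of Theorem 1 for the undecidable system of Section 2.2, and fix $c$-small parameters. For uncapped runs from positive rational initial points $q_0$:*

1. *It is undecidable whether the run stops, and whether it ever reports a value above $\delta F^*$.*
2. *No computable function of $q_0$ bounds the number of rounds needed to report such a value, even among runs that stop with relative error at most $\delta$.*

Since $D(q_*\|q_0)\le-\ln\min q_0$, this also excludes every nondecreasing computable bound in terms of $D(q_*\|q_0)$.

## 5. Discussion and Conclusions

### 5.1. Initial Points and Arithmetic

Our initial points are admissible in [4], but they lie on a lower-dimensional invariant set near the boundary of the simplex. We prove nothing about random initialization. The simulation also requires exact arithmetic, because the registers are stored in very small probabilities.

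### 5.2. Scope of the Lower Bound

The results concern the algorithms. The inner bounds themselves remain computable by grid search. We do not treat the algorithm in [4] for the UV outer bound, or weights outside $(1/3,1/2)$.

The fixed-multiplier theorems in [4] are consistent with Theorem 1. What Theorem 1 shows is that any computable guarantee for the two loops together must restrict the channel, the initial point or the parameters, or else change the algorithm.

## Appendix A. Proofs of Results in Section 2

**Proof of Lemma 1.** For SC, substitute $q(x|y,u)=q(x|u)p(y|x)/q(y|u)$ and $q(u|y)=q(u)q(y|u)/q(y)$, and likewise for $z$. This gives $d_{\rm SC}=\ln q+g$.

For M, before renaming, the last four terms of $d_{\rm M}$ sum to $\ln q(u)+\ln q(v)+\ln q(x|w)$. Hence $d_{\rm M}=\ln q+g(w,x)$, and the factorization is preserved.

Jensen's inequality gives $\ln\sum qe^g\ge\sum qg=J(a,q)$. Also, $\ln\sum e^d=\sum q'(d-\ln q')$. Replacing the conditionals of $q$ in $d$ by those of $q'$ adds a nonnegative combination of divergences and turns this expression into $J(a,q')$. Differentiating $F$ in $\alpha$ gives Equation (2). □

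## Appendix B. Proofs of Results in Section 3

**Proof of Lemma 2.** The output sign of each test is uniform. Given $U=u$, its mean is $u\mu_e$, where $\mu_e=\mathbb E[UsL_e(x)]=L_e(m)+O(p)$. This gives the mutual informations. Equation (1) becomes

$$g={\rm const}+\nu\Psi_Y(x)+us\Big[a\sum_{e\in Z}w_e\psi'(\mu_e)L_e(x)+(1-a-\nu)\sum_{e\in Y}w_e\psi'(\mu_e)L_e(x)\Big].\tag{A1}$$

This depends only on $(us,x)$ and is affine in $x$ when $us=1$. Preservation of symmetry and Equation (3) follow.

The anchor contributes $us\cdot aw_*c_*\psi'(c_*(1-2p))$. The other nonconstant terms are bounded independently of $c_*$. For $c_*$ close to $1$ and small $p$, every value of $g$ on $\{us=1\}$ therefore exceeds every value on $\{us=-1\}$ by at least $2$. This proves the claim about $p$.

It also shows that $G$ is attained on $\{us=1\}$. There, $q'/q$ is the product of $(1-p')/(1-p)$ and the ratios for the individual bits. Equation (4) follows from $\frac d{dt}\ln(1\pm\tanh t)=\pm(1\mp\tanh t)$. □

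**Proof of Lemma 3.** For the function $L$ of a test, let $t_L(\sigma)=\psi'(L(\sigma))\nabla L$. We claim that these maps span, over $\mathbb Q$, the space of all maps $\{\pm1\}^{\mathcal I}\to\Lambda^{\mathcal I}$.

Let $t\mapsto\sum_{\sigma,i}\phi_{\sigma,i}(t_i(\sigma))$ be a $\mathbb Q$-linear functional vanishing on every $t_L$. It suffices to show that it is zero. Fix an integer vector $z$ for which the numbers $h_\sigma=z\cdot\sigma$ are distinct. Put $\Phi_\sigma(y)=\sum_iz_i\phi_{\sigma,i}(\ln y)$, so that $\Phi_\sigma(yy')=\Phi_\sigma(y)+\Phi_\sigma(y')$.

For integers $j\ge1$ and $y,y'>j\|z\|_1$, the function $L(x)=(y-y'+2jz\cdot x)/(y+y')$ defines a test, with

$$\psi'(L(\sigma))=\tfrac12\ln\frac{y+jh_\sigma}{y'-jh_\sigma}.$$

Hence $\sum_\sigma\Phi_\sigma(y+jh_\sigma)=\sum_\sigma\Phi_\sigma(y'-jh_\sigma)$, so the left side depends on $j$ only.

We separate its terms by finite differences, as in the usual proof of the Darmois–Skitovich theorem. Fix $\sigma$. In the $(y,j)$ plane, take one difference in direction $(1,0)$, and one in direction $(-h_{\sigma'},1)$ for each $\sigma'\ne\sigma$. The first annihilates the sum, and the others remove the terms $\sigma'$. With $\mathsf S$ denoting the unit shift, we obtain

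$$(\mathsf S-1)\prod_{\sigma'\ne\sigma}(\mathsf S^{h_\sigma-h_{\sigma'}}-1)\,\Phi_\sigma(y)=0$$

for all large integers $y$.

All characteristic roots of this recurrence are roots of unity. Thus, $\Phi_\sigma$ agrees with a polynomial $\Pi$ on the large multiples of some integer. Since $\Pi(2y)-\Pi(y)=\Phi_\sigma(2)$ there, $\Pi$ is constant. It follows that $\Phi_\sigma(j)=\Pi(jy)-\Pi(y)=0$ for every positive integer $j$. The admissible vectors $z$ span $\mathbb Q^{\mathcal I}$, so every $\phi_{\sigma,i}$ vanishes. This proves the claim.

Write $(\ln2)K=\sum_ey_et_{L_e}$ with rational $y_e$, including at least one nonconstant $L_e$. For each $e$, add the images of $L_e$ under all signed permutations of the coordinates, each with weight $|y_e|+1$. All weights are now positive. The added potential is invariant under signed permutations, so its gradient at $\sigma$ is $s_0\sigma$ for some $s_0\in\Lambda$. It is strictly convex in each coordinate, so $s_0>0$. □

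Every positive element of $\Lambda$ is a positive rational multiple of $\ln R$ for some rational $R>1$, and

$$\psi'\Big(\frac{R^j-1}{R^j+1}\Big)=\frac j2\ln R.\tag{A2}$$

Such an element therefore equals $y\psi'(t)$ with $y>0$ and $t\in(0,1)$ rational. Taking $j$ large makes $y$ small and $t$ close to $1$.

**Proof of Lemma 4.** Apply Lemma 3 with $K_i=\sigma_0(\hat v_i-1)$ for waiting data bits, $K_H=v_H$ when $\sigma_H=-1$, and all other entries zero.

Write $s_0+\ln2=y\psi'(t_-)$ as above, and take a rational $t_+\in(t_-,1)$. For each data bit $i$, add the test

$$\Big(\frac{2y}{t_+-t_-},\ \ \frac{t_++t_-}2x_0+\frac{t_+-t_-}2x_i\Big).$$

If $i$ is waiting, this adds $\sigma_0(s_0+\ln2)$ to $\partial_i\Psi$, so the total is $\sigma_0\hat v_i\ln2$. Otherwise, the total is $\sigma_0(y\psi'(t_+)+s_0)=:\sigma_0\lambda\ln2$. Choose $t_+$ so that $\lambda\ge4$.

For $H$, use the same construction with $1$ in place of $x_0$ and $s_0$ in place of $s_0+\ln2$. It cancels $s_0\sigma_H$ when $\sigma_H=-1$ and leaves a positive constant when $\sigma_H=+1$. □

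## Appendix C. Proofs of Results in Section 4

**Proof of Lemma 5.** Suppose that $m_0\ge1/2$; the other case is symmetric. Equations (6) and (8) give $I(U;Y)-I(U;Z)\ge c_0$.

If $a\ge\frac12+h$, the last step had $\Delta\ell_0\le-c_0$ and started from $m_0>1/2$. By (9), it could not have ended the round. Hence $a<\frac12+h$, and the update increases $a$ by an amount between $c_0\tau_k'$ and $h$. Finally, $|\Delta\alpha|\ge\theta c_0\tau_k>\eta$. □

**Proof of Proposition 1.** Keep only the clock tests and the anchor, so that the input is $(s,x_0)$. Lemma 5 holds without the condition on $H$. Start with $m_0\ge15/16$ and with $p$ sufficiently small in terms of $\epsilon$.

Consider the first step that ends with $m_0<7/8$, and let $a_1$ be its multiplier. Monotonicity in $m$ gives $f(a_1,7/8)\le O(p)$. While $a\ge a_1$, a step starting in $[-15/16,3/4]$ has $\Delta\ell_0\le-c_0/5$, so it does not end the round. A step starting above $3/4$ ends at or above $1/2$, so an update after it increases $a$. Thus, all rounds are proper until $m_0<-15/16$. The argument then repeats with signs reversed.

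Every round ends. Otherwise, (G1) would give $|\Delta\ell_0|\ge\epsilon'/4$ at each of its steps, with constant sign by monotonicity of $f$. Then $|\ell_0|\to\infty$ and $G\to0$, a contradiction.

Since $\sum\tau_k=\infty$ and $a\in\mathcal A$, the clock reverses infinitely often. Hence each of $f(a,7/8)\le O(p)$ and $f(a,-7/8)\ge-O(p)$ holds infinitely often. As $\partial_mf\ge2c_0$, the multiplier cannot converge. □

**Proof of Lemma 6.** Measure time and depth in units of $T_n$.

Let $n$ be even. Counters with $r_j>0$ flip before $P_1$, and the others flip after $P_2$. Rule (a) therefore reads $\beta(r)$. When $P_1$ flips, $B_j$ has depth $\xi_{B_j}-\xi_{P_1}$. It gains depth $A(\pi_j(\beta(r))-1)(\xi_{P_2}-\xi_{P_1})$ until $P_2$ flips, and then approaches zero at speed $A$. This gives the formula. The new copy error is at most $23\gamma/1000+13/A<\gamma/5$.

Let $n$ be odd, so that larger positions flip first. Copies with $\beta_j=0$ flip before $P_4$, and the others flip after $P_3$. Rule (c) therefore reads $\beta$ during a window of length $W_\xi$. The counters enter this window with depth at least $8$ and have speed at most $3$, so they remain waiting. Counter $j$ is delayed by $2\Gamma_j(\beta)W_\xi$. Replacing $r$ by $r+\Gamma(\beta)$ leaves the first expression in (10) unchanged. □

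**Proof of Lemma 7.** Let each step advance time by $\Delta t=a\omega\ln2\ge(\omega\ln2)/4$. For the data bits, and for $H$ while it is negative, Equation (7) and Lemma 4 give

$$\Delta\ell_i=v_i(\operatorname{sgn}\ell)\,\Delta t+O\Big(p+\sum_{i'}e^{-2|\ell_{i'}|}\Big).\tag{A3}$$

Once $H$ is positive, this holds for it as a lower bound.

We use three bounds on the accumulated error.

- The values of $p$ sum to $o(1)$ over the whole run.
- Over $O(C_*^nT^2)$ steps, bits of depth at least $D_n/2$ contribute $O(C_*^nT^2e^{-D_n})=o(1)$.
- A bit moving monotonically, with increments bounded away from zero, contributes $O(1)$ by a geometric series.

We describe the clock for odd $n$, when it starts positive. For even $n$, reverse the signs of $m_0$ and $a-\frac12$.

*Stage 1: the clock reverses.* Follow the run until $\ell_0\le-D_n$, or until another bit has depth below $D_n/2$. We will see that the second event does not occur.

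Before then, $\Delta\ell_0=\varphi(a,m_0)+o(1)$, where $\varphi=f+a\omega\partial_0\Psi$ with the other bits fixed at their signs. By Equation (6) and the convexity of $\Psi$, we have $\partial_m\varphi\ge2c_0$ and $\partial_a\varphi<0$.

While $\ell_0\ge D_n$, the data bits move away from zero and $\Delta\ell_H=o(1)$. By (G1), any such step with $\Delta\ell_0>-\epsilon'/4$ ends a round, and this round is proper. By Lemma 5, $a$ moves monotonically within $\mathcal A$ between sign changes of the clock. Hence the step sizes of all completed rounds sum to $O(n+1)$. Since $\tau_k\ge\tau/\sqrt k$, there are only $O((n+1)^2)=o(T_n)$ such rounds. A step with $\Delta\ell_0\le-\epsilon'/4$ therefore occurs while the clock still has depth at least $c_1T_n/2$.

Let $a_1$ and $m^*=1-o(1)$ be the values of $a$ and $m_0$ at that step. At later steps with $a\ge a_1$ and $m_0\le m^*$, monotonicity of $\varphi$ gives

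$$\Delta\ell_0\le-\epsilon'/8,\qquad\text{and}\qquad\Delta\ell_0\le-c_0/5\ \text{ if }m_0\le3/4.$$

There are three cases for the starting point of such a step.

- If $m_0>3/4$, the step ends with $m_0\ge1/2$. A round ending there is proper and increases $a$.
- If $-1+\iota\le m_0\le3/4$, the clock satisfies (9), so the round continues.
- If $m_0<-1+\iota$, marker $P_1$ approaches zero at speed at least $1/2$. It satisfies (9), so the round continues.

By induction, the conditions $a\ge a_1$ and $m_0\le m^*$ persist. The clock thus moves monotonically, and the stage lasts $O(C_*^nT^2)$ steps.

None of the rules (a)–(c) affects a bit during this stage. Let $t_+=\Omega(T_n)$ be the time before the clock crosses zero, and $t_-=O(D_n)$ the time after. By (A3), every data bit gains depth $\lambda t_+-t_-+O(1)$, while $\ell_H$ changes by $O(1)$. The same estimate at intermediate times shows that none of these depths falls below $D_n/2$. The stage therefore ends with data depths

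$$E'+\varsigma T_n\xi_i+O(1)=\Omega(T_n).$$

We also have $f(a_1,m^*)\le c_0/2$. Equation (6) then gives, whatever the values of the other bits,

$$\Delta\ell_0\le-c_0/2\qquad\text{whenever }a\ge a_1\text{ and }m_0\le0.\tag{A4}$$

*Stage 2: the data bits flip.* Compare the run with the ideal sweep from the depths $E'+\varsigma T_n\xi_i$ and the current $\ell_H$.

In that sweep, $H$ is stationary for even $n$. For odd $n$ with $\beta_1=0$, it gains depth $W_\xi T_n$. For odd $n$ with $\beta_1=1$, condition 4 of readiness makes it flip between $P_4$ and $P_3$, at time distance $\Omega(T_n)$ from both. The data velocities do not depend on $H$.

By Lemma 6, the ideal flip times $t_i$ are separated by $\Omega(T_n)$. Its proof also shows that bit $i$ has depth $\Omega(\min\{T_n,|t-t_i|\})$ at time $t$, with $t_H=\infty$ if $H$ does not flip. Each bit has speed at least $1$ from the preceding flip until its own.

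Cut the time axis at the midpoints between consecutive flips, and end the last piece a time $D_n$ after the last flip. We show by induction over these at most $2d+5$ pieces that every $\ell_i$ with $i\ne0$ stays within $O(1)$ of its ideal value. For a positive $H$ we claim only the lower bound.

Consider the piece in which bit $i$ flips, for as long as the other bits have depth at least $D_n/2$. Since $\Psi$ is convex in $m_i$, the speed of bit $i$ in its direction of travel is at least its speed at the starting vertex, less $o(1)$. For $H$ we also use $f_H\ge0$. Thus, bit $i$ moves monotonically at speed at least $1/2$, and the errors in (A3) sum to $O(1)$. It crosses zero at time $t_i+O(1)$. The actual and ideal sign patterns consequently differ for a time $O(1)$. This proves the estimate and keeps the other non-clock bits at depth $\Omega(T_n)$.

The same induction shows that no round ends before the last flip. Bit $i$ satisfies (9) until it comes within $\iota$ of its new sign. After that, the next bit to flip has speed at least $1/2$ and satisfies (9). Thus, $a$ is constant, and (A4) keeps the clock moving away from zero. The flips span a time of at least $10T_n$, so the clock reaches depth $\Omega(T_n)$, with a constant depending only on the channel. It loses at most $O(D_n)$ after the last flip.

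By (A4), the clock cannot reverse again until $a$ changes. The next sweep therefore belongs to a later round.

*The non-halting case.* Any round ending after the last flip is proper. At the end of the last piece, the data depths are

$$\lambda(t-t_i)+O(1)=E''-\varsigma T_{n+1}\xi_i'+O(1).$$

They are at least $\lambda D_n-O(1)\ge D_{n+1}$. This gives condition 3 with the stated positions. The estimate for the clock gives condition 2 for a suitable $c_1$.

The depth of $H$ changes by $O(1)$ for even $n$, and by $W_\xi T_n+O(1)$ for odd $n$. Since $\lambda\ge4$, condition 4 follows. Finally, the number of steps in the phase is at most a constant multiple of the largest initial depth, and all increments are bounded. This fixes $C_*$ and gives condition 5.

*The halting case.* Here $n$ is odd. From the last flip onward, $m_H=1-o(1)$, and Equation (8) gives

$$I(U;Y)-I(U;Z)\ge\zeta\ln2\,\big(\tfrac12-\tfrac14-\tfrac1{16}\big)-o(1)\ge c_0.$$

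Thus, $a$ never decreases again, and (A4) remains valid. After the last piece, all bits have depth at least $D_n$ and move away from zero. By (G1), every further step ends a round. Since $\sum\tau_k=\infty$, the multiplier reaches $a=1$, and the run stops in that round or the next. □

**Proof of Theorem 1.** Use the channel of Section 3.3. Couple the receivers so that, with probability $1-3\zeta$, both use the main test and see the same sign. This changes neither the bounds nor the algorithms, and it gives $I(X;Y,Z)\le F_+$.

Both regions are achievable, so $F^*\le\bar\theta F_+$. Also, $J\le I(U;Y,Z)+I(X;Y,Z|U)\le F_+$. Conversely, take $s$ uniform, fix $x$ with $x_H=1$, and use $s$ as the common auxiliary. Both regions then contain $(0,F_-)$, so

$$\bar\theta F_-\le F^*\le\bar\theta F_+.\tag{A5}$$

Given $r$, let $|r|=\max_jr_j$ and $T=T_*(1+|r|)$. Here, $T_*$ is a large integer multiple of $(d+1)\ln2$, independent of $r$. Place the markers at $0,1,10,11$, the counters at $o_j-2r_j$, and the copies at $\pi_j(0)$. Take the symmetric initial point with

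$$p=e^{-T},\qquad \ell_0=\ell_H=-T,\qquad \ell_i=-T(\xi_i+2|r|+1)\ \text{ for data bits},$$

and with $x$ uniform given $s\ne U$. The number $T$ and all $\ell_i$ are integer multiples of $\ln2$. Hence $q_0$ is positive, rational and computable from $r$. The run is ready for phase $0$.

Apply Lemma 7 repeatedly. We check that the encoding is preserved.

- The markers move by $\sum_nO(1/T_n)=O(1/T)$ in total.
- Every even phase resets the copy errors to at most $\gamma/5$, up to $O(1/T)$.
- For the current register contents $r'$, ideal sweeps preserve $\xi_{C_j}-o_j+2r_j'W_\xi$. Phase $n$ changes it by $O((1+|r|+n)/T_n)$, and these changes sum to $O(1/T_*)$.

For large $T_*$, the encoding therefore remains valid. Phases $2l$ and $2l+1$ read and update the registers as they stand after $l$ steps of the system. The run stops if and only if the system halts. If it halts after $l$ steps, then $H$ flips in round $2l+2$ or later.

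While $m_H=-1+o(1)$, the main test carries information $o(1)$. Hence

$$J\le I(X;Y)+I(X;Z)\le5\zeta\ln2+o(1).$$

By Lemma 1 and Equations (5) and (A5), the reported values are then at most $\delta F^*$.

If the run stops, its last step starts with $I(U;Y),I(U;Z)\ge F_--o(1)$. The output lies in $[\bar\theta F_--o(1),\bar\theta F_+]$, so its relative error is at most $\delta$. □

**Proof of Corollary 1.** Since $1-\delta>\delta$, Theorem 1 reduces the halting problem to each question in the first statement. Suppose that a computable bound $K(q_0)$ as in the second statement existed. A system that halts from $r$ would then do so in fewer than $K(q_0(r))$ steps, which would decide halting. □
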